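# Doubly Robust PAC-Bayesian Theorems for Domain Adaptation with Specialization to Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian domain adaptation bound of Germain et al. (2015) compares two domains through an average disagreement between voters, where other bounds use a supremum. In exchange, it contains a non-estimable term that depends on the posterior, and that can equal one when the rest of the bound is zero. We keep the average disagreement and replace this term by one that does not depend on the posterior and is *doubly robust*. It vanishes when the domains coincide. It also vanishes, for any shift and any noise level, when some vote models the labels. It never exceeds the joint risk term of Ben-David et al. (2010). A convex program gives a posterior for which the new bound is valid under arbitrary shifts, and exact to second order under small covariate shifts. The coefficient of the disagreement and the rate in the target sample size are optimal. The results hold for any finite label set and extend to the majority vote and to multiple sources. For linear classifiers and probit labels, they give a fully empirical, dimension-free bound on the target risk.

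## 1 Introduction

A physician who moves to another hospital brings her experience with her, but meets different patients. Before any diagnosis has been confirmed, she would like to know how far that experience can be trusted. A learning algorithm faces the same question in *unsupervised domain adaptation*. It sees labeled data from a *source domain* and unlabeled data from a *target domain*, and it is judged on the latter.

Practical methods reweight the source examples (Huang et al., 2006) or learn a representation shared by both domains (Ganin et al., 2016). Their analysis usually rests on a bound with three terms: the source risk, a divergence between the marginals, and an *adaptability* term that cannot be estimated without target labels. In the bound of Ben-David et al. (2010), the divergence is a supremum over pairs of classifiers. The adaptability term is the smallest sum of the source and target risks, so it is large whenever the labels are noisy, even if the domains are equal.

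Germain et al. (2015) removed both drawbacks with a PAC-Bayesian analysis. Their divergence is an average under the posterior $\rho$, and their adaptability term $\lambda_\rho$ vanishes when the domains are equal. However, $\lambda_\rho$ moves with the posterior, and an algorithm that lowers the other terms may raise it just as much. They leave open how to control this term, how to choose a prior suited to adaptation, and how to treat the majority vote directly.

We address these three questions. Our main result (Theorem 5) holds for every posterior. For the solution $\hat\rho$ of a convex program, with samples of size $m$ and constant confidence, it reads

$$R_{P_T}(G_{\hat\rho})\ \le\ R_S(G_{\hat\rho})+\operatorname{dis}_{\hat\rho}(S,T)+\inf_{\mathrm{KL}(\sigma\|\pi)\le K}\Lambda(\sigma)+O\Big(\sqrt{(K+1)/m}\Big).$$

The first two terms are the empirical risk and domain disagreement used by Germain et al. The new term $\Lambda(\sigma)$ depends on how well the vote $\sigma$ describes the conditional law of the labels, so label noise is not charged to it. Under covariate shift, its infimum is at most the *product* of a modeling error and the size of the shift.

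Section 2 reviews earlier bounds. Section 3 presents the new bound, the learning algorithm and matching lower bounds. Section 4 specializes the results to linear classifiers, and Section 5 extends them to the majority vote and to several sources. We compare with earlier work in Section 6 and conclude in Section 7.

## 2 Domain Adaptation Related Works

### 2.1 Notations and Setting

Let $X$ be an input space and $Y$ a finite label set. A domain $P$ is a distribution on $X\times Y$, with marginal $D$ and conditional label distribution $\eta(x)\in\mathbb R^Y$. The source and target domains are $P_S$ and $P_T$, with marginals $D_S,D_T$ and conditionals $\eta_S,\eta_T$. We speak of *covariate shift* when $\eta_S=\eta_T$. The learner receives independent samples $S\sim(P_S)^m$ and $T\sim(D_T)^{m'}$. The subscripts $S$ and $T$ on risks, disagreements and inner products denote empirical versions. All functions are assumed measurable.

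Let $\mathcal H$ be a set of voters $h:X\to Y$ with a prior $\pi$. A *posterior* is a distribution $\rho$ on $\mathcal H$ with $\mathrm{KL}(\rho\|\pi)<\infty$. Its vote $p_\rho(x)\in\mathbb R^Y$ has coordinates $p_\rho(y|x)=\rho\{h:h(x)=y\}$. The Gibbs classifier $G_\rho$ draws its prediction from $p_\rho(x)$. The majority vote $B_\rho$ predicts a label of largest weight, with a fixed rule for ties.

For possibly randomized classifiers $c$ and $c'$, let $R_P(c)$ be the probability that $c$ errs, and $R_D(c,c')$ the probability that independent predictions of $c$ and $c'$ differ. With $\langle a,b\rangle_D=\mathbf E_{x\sim D}\,a(x)\cdot b(x)$ and the associated norm $\|\cdot\|_D$, we have

$$R_P(G_\rho)=1-\langle p_\rho,\eta\rangle_D,\qquad R_D(G_\rho,G_\sigma)=1-\langle p_\rho,p_\sigma\rangle_D. \tag{1}$$

The *disagreement* of $\rho$ is $d_D(\rho)=R_D(G_\rho,G_\rho)$, and its *joint error* is

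$$e_P(\rho)=R_P(G_\rho)-\tfrac12 d_D(\rho)=\tfrac12\|p_\rho-\eta\|_D^2+\tfrac12\big(1-\|\eta\|_D^2\big). \tag{2}$$

This is half the Brier score of the vote. With two labels, it is the probability that two independent voters both err (Lacasse et al., 2006). The *domain disagreement* and its signed version are

$$\operatorname{dis}_\rho(D_S,D_T)=\big|\operatorname{sdis}_\rho(D_S,D_T)\big|,\qquad \operatorname{sdis}_\rho(D_S,D_T)=d_{D_T}(\rho)-d_{D_S}(\rho).$$

We omit the arguments when they are $(D_S,D_T)$. When $D_T\ll D_S$, we write $\chi^2=\mathbf E_{D_S}(dD_T/dD_S-1)^2$.

### 2.2 Bounds Based on a Worst-Case Divergence

**Theorem 1** (Ben-David et al., 2010). *For every $h\in\mathcal H$,*

$$R_{P_T}(h)\le R_{P_S}(h)+\tfrac12 d_{\mathcal H\Delta\mathcal H}+\mu,$$

*where $\frac12d_{\mathcal H\Delta\mathcal H}=\sup_{h,h'}|R_{D_T}(h,h')-R_{D_S}(h,h')|$ and $\mu=\inf_h\,[R_{P_S}(h)+R_{P_T}(h)]$.*

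Later work has mostly refined the supremum. It can be taken over a single classifier (Zhang et al., 2019), localized (Zhang et al., 2020), or built from an $f$-divergence (Wang and Mao, 2024). Sicilia et al. (2022) give PAC-Bayesian versions for multiclass problems. All these bounds keep a term of the type of $\mu$.

Other results change that term but keep the supremum. Zhao et al. (2019) use a distance between labeling functions. Cortes and Mohri (2014) and Awasthi et al. (2023) compare regression residuals across the domains. Rosenfeld and Garg (2023) assume that a worst-case critic dominates the true labeling. Multiaccuracy, another residual-based notion of fit, has recently been proposed as an error benchmark under distribution shift (Stavropoulos, 2026).

### 2.3 PAC-Bayesian Bounds

The following result is the one we improve.

**Theorem 2** (Germain et al., 2015). *With two labels, every posterior $\rho$ satisfies*

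$$R_{P_T}(G_\rho)\le R_{P_S}(G_\rho)+\tfrac12\operatorname{dis}_\rho+\lambda_\rho,\qquad\lambda_\rho=|e_{P_T}(\rho)-e_{P_S}(\rho)|.$$

One always has $\operatorname{dis}_\rho\le\frac12d_{\mathcal H\Delta\mathcal H}$. The algorithm PBDA minimizes an empirical version of the first two terms and disregards $\lambda_\rho$. Disregarding it is unsafe even on the simplest problems.

**Example 1.** Let $X=\{0,1\}$ and $\mathcal H=\{h_+,h_-\}$, with $h_\pm(0)=+1$, $h_\pm(1)=\pm1$ and a uniform prior. The source is concentrated on $(0,+1)$. The target is concentrated either on $(1,+1)$ or on $(1,-1)$. In both cases $\mu=0$. The posterior concentrated on the wrong voter has zero source risk and zero domain disagreement, but $\lambda_\rho=1$.

The same authors later obtained a second bound. Both are presented together by Germain et al. (2020).

**Theorem 3** (Germain et al., 2016). *With two labels, for every $\alpha\in(1,\infty]$ and every posterior $\rho$,*

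$$R_{P_T}(G_\rho)\le\tfrac12d_{D_T}(\rho)+b_\alpha\,e_{P_S}(\rho)^{1-1/\alpha}+\omega,$$

*where $b_\alpha$ is the $L_\alpha(P_S)$ norm of the density ratio of $P_T$ to $P_S$, and $\omega\ge0$ accounts for the target mass outside the source support.*

Here the unknown quantities do not depend on $\rho$, but the bound requires the domains to overlap.

## 3 Doubly Robust PAC-Bayesian Theorems for Domain Adaptation

### 3.1 An Adaptability Term for Votes

#### 3.1.1 Designing the term

We treat a posterior $\sigma$ as a model of the labels. Let $P^\sigma$ be the domain with marginal $D$ whose labels are drawn by $G_\sigma$, and call $r_P^\sigma=P-P^\sigma$ the *residual* of $\sigma$ on $P$. For every classifier $c$,

$$R_P(c)-R_D(c,G_\sigma)=\int\Pr[c(x)\ne y]\ dr_P^\sigma(x,y). \tag{3}$$

For a signed measure $r$ of total mass zero, let $|r|_{\rm TV}=\sup_{0\le\phi\le1}|\int\phi\,dr|$.

**Definition 1.** *The misfits of $\sigma$ and its residual shift are*

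$$\Delta_S(\sigma)=|r_{P_S}^\sigma|_{\rm TV},\qquad\Delta_T(\sigma)=|r_{P_T}^\sigma|_{\rm TV},\qquad\xi(\sigma)=|r_{P_T}^\sigma-r_{P_S}^\sigma|_{\rm TV}.$$

*Let $e^*$ be the infimum of $e_{P_S}$ over posteriors. The adaptability term is*

$$\Lambda(\sigma)=\min\big\{\Delta_S(\sigma)+\Delta_T(\sigma),\ \ \xi(\sigma)+e_{P_S}(\sigma)-e^*\big\},\qquad\Lambda^*=\inf_\sigma\Lambda(\sigma).$$

The learner does not choose $\sigma$. Like the best joint hypothesis in Theorem 1, it appears only in the analysis.

#### 3.1.2 Comparison with the earlier terms

**Proposition 1.**

1. *For every $\sigma$, $\Lambda(\sigma)\le R_{P_S}(G_\sigma)+R_{P_T}(G_\sigma)$. In particular, $\Lambda^*\le\mu$ if every voter has positive prior mass.*
2. *If $P_S=P_T$, then $\Lambda^*=0$.*
3. *If $G_\sigma$ generates the labels of both domains, then $\Lambda(\sigma)=0$, whatever the marginals.*
4. *Under covariate shift with $\chi<\infty$, we have $\Lambda^*\le\frac12\sqrt{|Y|}\ \chi\ \inf_\sigma\|p_\sigma-\eta\|_{D_S}$.*

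*Proof.* If $(x,y)\sim P$ and $h\sim\sigma$, then $(x,y)$ and $(x,h(x))$ form a coupling of $P$ and $P^\sigma$. Hence $|r_P^\sigma|_{\rm TV}\le R_P(G_\sigma)$, which gives the first claim. In the second case $\xi\equiv0$, and in the third both residuals vanish. Under covariate shift, the Cauchy–Schwarz inequality gives

$$\xi(\sigma)=\tfrac12\int\|\eta(x)-p_\sigma(x)\|_1\ d|D_T-D_S|(x)\ \le\ \tfrac12\sqrt{|Y|}\,\chi\,\|p_\sigma-\eta\|_{D_S}.$$

Let $\sigma$ run along a sequence with $e_{P_S}(\sigma)\to e^*$. By (2), this sequence also minimizes $\|p_\sigma-\eta\|_{D_S}$. ∎

The term $\mu$ has neither property 2 nor property 3, since it is at least the sum of the two Bayes risks. By Example 1, $\lambda_\rho$ has neither property 1 nor property 3.

If one accepts a supremum, a residual term is easy to obtain. Applying (3) on both domains gives, in the manner of Cortes and Mohri (2014),

$$R_{P_T}(h)\le R_{P_S}(h)+\tfrac12d_{\mathcal H\Delta\mathcal H}+\xi(\sigma). \tag{4}$$

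The supremum absorbs the disagreement between $h$ and the unknown $\sigma$. Our task is to absorb it using only the disagreement of the posterior with itself.

### 3.2 A Domain Adaptation Bound for the Gibbs Classifier

Score each voter $h$ by $R_{D_T}(h,G_\rho)-R_{P_S}(h)$. A high score means that $h$ fits the source but contradicts $\rho$ on the target. The difference between the mean scores under $\sigma$ and under $\rho$ is

$$\Gamma(\rho,\sigma)=\big[R_{D_T}(G_\sigma,G_\rho)-R_{P_S}(G_\sigma)\big]-\big[d_{D_T}(\rho)-R_{P_S}(G_\rho)\big].$$

It involves no target label. We will make it small for all $\sigma$ at once.

**Theorem 4.** *For all posteriors $\rho$ and $\sigma$,*

$$R_{P_T}(G_\rho)\le R_{P_S}(G_\rho)+\operatorname{sdis}_\rho+\Gamma(\rho,\sigma)+\Lambda(\sigma), \tag{5}$$

$$e_{P_T}(\rho)\le e_{P_S}(\sigma)+\tfrac12\operatorname{sdis}_\rho+\Gamma(\rho,\sigma)+\xi(\sigma). \tag{6}$$

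*Proof.* Write $p=p_\rho$ and $q=p_\sigma$. From (1),

$$R_{P_T}(G_\rho)-R_{P_S}(G_\rho)-\operatorname{sdis}_\rho=\langle p,p-\eta_T\rangle_{D_T}-\langle p,p-\eta_S\rangle_{D_S}, \tag{7}$$

$$\Gamma(\rho,\sigma)=\langle p,p-q\rangle_{D_T}-\langle\eta_S,p-q\rangle_{D_S}. \tag{8}$$

Let $L$ be (7) minus (8). Expanding the inner products gives two expressions:

$$\begin{aligned}L&=\langle p,q-\eta_T\rangle_{D_T}-\langle\eta_S,q-\eta_S\rangle_{D_S}-\|p-\eta_S\|_{D_S}^2\\&=\langle p,q-\eta_T\rangle_{D_T}-\langle p,q-\eta_S\rangle_{D_S}+\langle p-\eta_S,q-p\rangle_{D_S}.\end{aligned}$$

Both $p$ and $\eta_S$ are functions from $X\times Y$ to $[0,1]$, and any such function $\phi$ satisfies $\langle\phi,q-\eta\rangle_D=-\int\phi\,dr_P^\sigma$. The first expression therefore gives $L\le\Delta_T(\sigma)+\Delta_S(\sigma)$.

In the second expression, the first two terms sum to at most $\xi(\sigma)$. By (2), the last term is

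$$\langle p-\eta_S,q-p\rangle_{D_S}=e_{P_S}(\sigma)-e_{P_S}(\rho)-\tfrac12\|q-p\|_{D_S}^2. \tag{9}$$

Hence $L\le\xi(\sigma)+e_{P_S}(\sigma)-e_{P_S}(\rho)$. Since $e_{P_S}(\rho)\ge e^*$, the two bounds give $L\le\Lambda(\sigma)$, which is (5).

By (2), we also have $e_{P_T}(\rho)-e_{P_S}(\rho)=\frac12\operatorname{sdis}_\rho+\Gamma(\rho,\sigma)+L$. The second bound on $L$ then gives (6). ∎

### 3.3 A PAC-Bayesian Theorem with an Adapted Prior

Fix $u>0$. Given the samples and a posterior $\rho$, we tilt the prior by the empirical score:

$$\pi_\rho(dh)\ \propto\ \exp\Big(u\big[R_T(h,G_\rho)-R_S(h)\big]\Big)\,\pi(dh).$$

Our main result measures the complexity of $\rho$ against this *adapted prior*.

**Theorem 5.** *For any domains $P_S$ and $P_T$, any prior $\pi$, any $u>0$ and any $\delta\in(0,1]$, with probability at least $1-\delta$, all posteriors $\rho$ and $\sigma$ satisfy*

$$\begin{aligned}R_{P_T}(G_\rho)\ \le\ &R_S(G_\rho)+\operatorname{sdis}_\rho(S,T)+\frac{\mathrm{KL}(\rho\|\pi_\rho)}u\\&+\Lambda(\sigma)+\frac{3\,\mathrm{KL}(\sigma\|\pi)+\ln\frac1\delta}{2u}+\frac u4\Big(\frac9m+\frac1{m'}\Big).\end{aligned}$$

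The first line is computed from the samples. The second line does not depend on $\rho$.

*Proof.* Let $\phi(h)=R_T(h,G_\rho)-R_S(h)$ and $Z=\mathbf E_\pi e^{u\phi}$. Every posterior $\nu$ satisfies

$$\mathrm{KL}(\nu\|\pi_\rho)=\mathrm{KL}(\nu\|\pi)-u\,\mathbf E_\nu\phi+\ln Z.$$

The empirical version of $\Gamma$ is $\hat\Gamma=\mathbf E_\sigma\phi-\mathbf E_\rho\phi$. Subtract the identities for $\nu=\rho$ and $\nu=\sigma$, and use $\mathrm{KL}(\sigma\|\pi_\rho)\ge0$. This gives

$$u\,\hat\Gamma(\rho,\sigma)\le\mathrm{KL}(\rho\|\pi_\rho)-\mathrm{KL}(\rho\|\pi)+\mathrm{KL}(\sigma\|\pi). \tag{10}$$

The first three terms on the right of (5) sum to

$$Q=2R_{P_S}(G_\rho)-d_{D_S}(\rho)-R_{P_S}(G_\sigma)+R_{D_T}(G_\sigma,G_\rho).$$

This is the quantity of Lemma 2 (Appendix A) for the functions

$$\begin{aligned}f_S&=\mathbf 1[h(x)\ne y]+\mathbf 1[h'(x)\ne y]-\mathbf 1[h(x)\ne h'(x)]-\mathbf 1[g(x)\ne y]\in[-1,2],\\f_T&=\mathbf 1[h(x)\ne g(x)]\in[0,1].\end{aligned}$$

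Its empirical version is $\hat Q=R_S(G_\rho)+\operatorname{sdis}_\rho(S,T)+\hat\Gamma(\rho,\sigma)$. With probability at least $1-\delta$, the lemma gives, for all $\rho$ and $\sigma$,

$$Q\le\hat Q+\frac{\mathrm{KL}(\rho\|\pi)}u+\frac{\mathrm{KL}(\sigma\|\pi)+\ln\frac1\delta}{2u}+\frac u4\Big(\frac9m+\frac1{m'}\Big).$$

Bound $\hat\Gamma$ by (10). The two terms in $\mathrm{KL}(\rho\|\pi)$ cancel, and (5) gives the result. ∎

### 3.4 Learning the Posterior

The complexity term $\mathrm{KL}(\rho\|\pi_\rho)$ can always be driven to zero.

**Theorem 6.** *There is a unique posterior with $\hat\rho=\pi_{\hat\rho}$. It minimizes the convex objective*

$$J(\rho)=R_S(G_\rho)-\tfrac12d_T(\rho)+\tfrac1u\mathrm{KL}(\rho\|\pi).$$

*Moreover, an explicit gradient iteration produces posteriors $\rho_t$ with $\mathrm{KL}(\rho_t\|\pi_{\rho_t})\le\frac{u^2}2e^{-2t/(1+u)}$. For finite $\mathcal H$, once the predictions and source risks are tabulated, a step takes $O(m'(|\mathcal H|+|Y|))$ operations.*

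*Proof.* See Appendix B. ∎

The objective $J$ *rewards* disagreement on the target, whereas the algorithms derived from Theorems 2 and 3 penalize $\operatorname{dis}_\rho$ or $d_T(\rho)$. This sign makes the problem convex. It also forces the voters to reveal, by disagreeing, what the source leaves undetermined.

**Theorem 7.** *Let*

$$\varepsilon(\sigma)=\frac{3\,\mathrm{KL}(\sigma\|\pi)+\ln\frac1\delta}{2u}+u\Big(\frac1m+\frac1{m'}\Big).$$

*With probability at least $1-\delta$, the following hold for every posterior $\sigma$.*

*(a) The term disregarded in Theorem 2 is controlled:*

$$e_{P_T}(\hat\rho)-e_{P_S}(\hat\rho)\le\tfrac12\operatorname{sdis}_{\hat\rho}+\Lambda(\sigma)+\varepsilon(\sigma).$$

*Equivalently, $R_{P_T}(G_{\hat\rho})\le R_{P_S}(G_{\hat\rho})+\operatorname{sdis}_{\hat\rho}+\Lambda(\sigma)+\varepsilon(\sigma)$.*

*(b) The posterior $\hat\rho$ competes on the target with the source performance of every vote:*

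$$e_{P_T}(\hat\rho)\le e_{P_S}(\sigma)+\tfrac12\operatorname{sdis}_{\hat\rho}+\xi(\sigma)+\varepsilon(\sigma).$$

*(c) Under covariate shift with $\chi<\infty$, the bound is exact to second order:*

$$\big|R_{P_T}(G_{\hat\rho})-R_{P_S}(G_{\hat\rho})-\operatorname{sdis}_{\hat\rho}\big|\le\chi\Big(\chi+2\|p_\sigma-\eta\|_{D_S}+\sqrt{\varepsilon(\sigma)}\Big).$$

*Proof.* Apply Lemma 2 to

$$f_S=\mathbf 1[h(x)\ne y]-\mathbf 1[g(x)\ne y],\qquad f_T=\mathbf 1[h(x)\ne g(x)]-\mathbf 1[h(x)\ne h'(x)].$$

Both take values in $[-1,1]$, and the corresponding quantity $Q$ is $\Gamma(\rho,\sigma)$. Together with (10) and $\hat\rho=\pi_{\hat\rho}$, the lemma gives $\Gamma(\hat\rho,\sigma)\le\varepsilon(\sigma)$ for all $\sigma$. Claims (a) and (b) now follow from Theorem 4.

For (c), write $p=p_{\hat\rho}$, $q=p_\sigma$, $z=\|p-q\|_{D_S}$ and $a=\|q-\eta\|_{D_S}$. Since $\|p(x)\|_2\le1$, the Cauchy–Schwarz inequality gives, for every bounded $v$,

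$$|\langle p,v\rangle_{D_T}-\langle p,v\rangle_{D_S}|\le\chi\|v\|_{D_S}. \tag{11}$$

By (8) and (11),

$$\varepsilon(\sigma)\ge\Gamma(\hat\rho,\sigma)\ge\langle p-\eta,p-q\rangle_{D_S}-\chi z\ge z^2-(a+\chi)z.$$

Thus $z\le a+\chi+\sqrt{\varepsilon(\sigma)}$, and

$$\|p-\eta\|_{D_S}\le\chi+2a+\sqrt{\varepsilon(\sigma)}. \tag{12}$$

It remains to apply (11) to (7) with $v=p-\eta$. ∎

Claim (b) shows that the guarantee is not obtained by making the posterior uninformative. When the domains coincide, it reads $e_{P_S}(\hat\rho)\le\inf_\sigma[e_{P_S}(\sigma)+\varepsilon(\sigma)]$.

### 3.5 Optimality

Theorem 7(a) has coefficient $1$ on the disagreement, where Theorem 2 has $\frac12$. For $m\ge m'$, constant $\delta$ and $\mathrm{KL}(\sigma\|\pi)\le K$ with $K\ge1$, the choice $u=\sqrt{Km'}$ gives $\varepsilon(\sigma)=O(\sqrt{K/m'})$. No way of choosing a posterior improves this coefficient or this rate, even when the adaptability term is zero.

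**Theorem 8.**

*(a) Let $0\le c<1$. For every posterior $\rho$ in Example 1, one of the two targets satisfies*

$$R_{P_T}(G_\rho)\ge R_{P_S}(G_\rho)+c\operatorname{dis}_\rho+\tfrac{1-c}2,$$

*although $\Lambda^*=\mu=0$.*

*(b) Let $M\ge16$ and $m'\ge\ln M$ be integers. There are a finite set of binary voters, with uniform prior, and a source domain with the following property. For every algorithm that outputs a posterior $\rho$, there are a target domain and a posterior $\sigma$ with $\Lambda(\sigma)=0$, $\mathrm{KL}(\sigma\|\pi)=\ln M$ and*

$$\mathbf E\big[R_{P_T}(G_\rho)-R_{P_S}(G_\rho)-\operatorname{dis}_\rho\big]\ge\frac1{64}\sqrt{\frac{\mathrm{KL}(\sigma\|\pi)}{m'}}.$$

*Proof.* In (a), the two target risks sum to $1$, the source risk is $0$, and $\operatorname{dis}_\rho\le\frac12$. Claim (b) is proved in Appendix C. ∎

## 4 Specialization to Linear Classifiers

Let $Y=\{-1,+1\}$, $X\subseteq\mathbb R^d\setminus\{0\}$ and $h_w(x)=\operatorname{sgn}(w\cdot x)$. As in Germain et al. (2015), take $\pi=\mathcal N(0,I)$ and $\rho_w=\mathcal N(w,I)$, and let $\Phi$ be the standard Gaussian tail function. For a distribution $\nu$ on $\mathbb R^d$, the mixture $\sigma_\nu=\int\rho_w\,d\nu(w)$ satisfies

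$$p_{\sigma_\nu}(y|x)=\mathop{\mathbf E}_{w\sim\nu}\Phi\Big(-y\,\frac{w\cdot x}{\|x\|}\Big),\qquad\mathrm{KL}(\sigma_\nu\|\pi)\le\tfrac12\mathop{\mathbf E}_{w\sim\nu}\|w\|^2, \tag{13}$$

by convexity of the KL divergence. These label models include probit regression on normalized inputs, its mixtures, and its corruption by random label flips, which is a mixture of $w$ and $-w$.

### 4.1 A Fully Empirical Bound

**Corollary 1.** *Let $m=m'$, $W>0$, $c=\frac32W^2+\ln\frac1\delta$ and $u=\sqrt{cm/5}$. With probability at least $1-\delta$, every $\nu$ with $\mathbf E_\nu\|w\|^2\le W^2$ satisfies*

$$R_{P_T}(G_{\hat\rho})\le R_S(G_{\hat\rho})+\operatorname{sdis}_{\hat\rho}(S,T)+\sqrt{5c/m}+\Lambda(\sigma_\nu).$$

*If the labels of both domains follow (13) for one such $\nu$, the last term is zero.*

*Proof.* Insert $\rho=\hat\rho$ and (13) in Theorem 5, and use Proposition 1. ∎

In the latter case, the bound contains no unknown quantity. It holds in every dimension and for arbitrary marginals, including ones with disjoint supports.

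### 4.2 Using a Kernel Function

Let $X\subset\mathbb R^d$ be compact and let $k$ be a Gaussian kernel with $k(x,x)=1$. The voters are $\operatorname{sgn}g$, and under $\pi$ the function $g$ is a centered Gaussian process with covariance $k$. Let $D_S\wedge D_T$ be the measure whose density is the minimum of the densities of $D_S$ and $D_T$, all taken with respect to $D_S+D_T$.

**Corollary 2.** *For all domains,*

$$\Lambda^*\le\int\big|\eta_S(+1|x)-\eta_T(+1|x)\big|\ d(D_S\wedge D_T)(x).$$

*In particular, $\Lambda^*=0$ under every covariate shift.*

*Proof.* Let $\rho_w$ be the translate of $\pi$ by a function $w$ in the reproducing kernel Hilbert space of $k$. By the Cameron–Martin formula, $\mathrm{KL}(\rho_w\|\pi)=\frac12\|w\|_k^2<\infty$. Also, $p_{\rho_w}(+1|x)=\Phi(-w(x))$.

This Hilbert space is uniformly dense in the continuous functions on $X$ (Steinwart, 2001). Hence these votes approximate every $[0,1]$-valued function in $L_1(D_S+D_T)$. Approximate the function that equals $\eta_S(+1|\cdot)$ where the source density is the larger one, and $\eta_T(+1|\cdot)$ elsewhere. Then $\Delta_S(\rho_w)+\Delta_T(\rho_w)$ tends to the stated integral. ∎

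With $m=m'$ and $u=\sqrt m$, the second line of Theorem 5, minimized over $\sigma$, tends to $\Lambda^*$ at a speed that depends on the domains. In the limit, we pay only for conflicting labels where the marginals overlap.

## 5 Generalization to the Majority Vote and to Multiple Sources

### 5.1 A Domain Adaptation Bound for the Majority Vote

Passing through $R_P(B_\rho)\le2R_P(G_\rho)$ doubles every term. To avoid this, we use the disagreement between the majority vote and its own voters:

$$\operatorname{sdis}^B_\rho=R_{D_T}(B_\rho,G_\rho)-R_{D_S}(B_\rho,G_\rho).$$

This is the drop, from source to target, in the mean weight of the winning label. It can be estimated without labels.

Let $m=m'$, $S=\{(x_t,y_t)\}_{t=1}^m$, $T=\{x_t'\}_{t=1}^m$ and $\beta>0$. Starting from $\rho_1=\pi$, set $\rho_{t+1}\propto e^{(u/m)g_t}\rho_t$, where

$$g_t(h)=\mathbf 1[h(x'_t)\ne B_{\rho_t}(x'_t)]-\mathbf 1[h(x_t)\ne B_{\rho_t}(x_t)]+\beta\big(\mathbf 1[h(x_t)=y_t]-p_{\rho_t}(h(x_t)|x_t)\big).$$

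Return $\tilde\rho=\rho_t$ for a uniformly random $t\in\{1,\dots,m\}$. Expectations below are over the samples and this index.

**Theorem 9.** *For every posterior $\sigma$,*

$$\mathbf E\,R_{P_T}(B_{\tilde\rho})\le\mathbf E\Big[R_{P_S}(B_{\tilde\rho})+\operatorname{sdis}^B_{\tilde\rho}+\beta\big(e_{P_S}(\sigma)-e_{P_S}(\tilde\rho)\big)\Big]+\xi(\sigma)+\frac{\mathrm{KL}(\sigma\|\pi)}u+\frac{u(1+\beta)^2}{2m}.$$

*Proof.* See Appendix D. ∎

The adaptability term is now at most $\xi(\sigma)+\beta(e_{P_S}(\sigma)-e^*)$. It has properties 2 to 4 of Proposition 1, by the same proof.

When some vote models the labels, this algorithm also matches every guarantee of the form "a number plus the two misfits". Define

$$V=\sup_{\sigma'}\big[R_{D_T}(B_{\sigma'},G_{\sigma'})-\Delta_S(\sigma')\big].$$

**Corollary 3.**

*(a) Fix $P_S$ and $D_T$. Suppose a classifier $c$ and a number $C$ satisfy $R_{P_T}(c)\le C+\Delta_S(\sigma')+\Delta_T(\sigma')$ for all posteriors $\sigma'$ and all targets with marginal $D_T$. Then $C\ge V$. In particular, $V\le\inf_hR_{P_S}(h)+\frac12d_{\mathcal H\Delta\mathcal H}$.*

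*(b) Suppose $G_\sigma$ generates the labels of both domains and $\mathrm{KL}(\sigma\|\pi)\le K$, where $0<K\le m$. With $\beta=(m/K)^{1/4}$ and $u=\sqrt{2Km}/(1+\beta)$,*

$$\mathbf E\,R_{P_T}(B_{\tilde\rho})\le V+\big(3+|Y|/2\big)(K/m)^{1/4}.$$

*Proof.* See Appendix D. ∎

### 5.2 Multisource Domain Adaptation

Consider sources $P_{S_1},\dots,P_{S_n}$, each with a sample of size $m$, and a prior $v_0$ on $\{1,\dots,n\}$. A distribution $v$ on this set defines the mixture $P_S^v=\sum_jv_jP_{S_j}$ and $v$-weighted empirical quantities.

**Corollary 4.** *With probability at least $1-\delta$, the inequality of Theorem 5 holds for the source $P_S^v$ simultaneously for all $v$, $\rho$ and $\sigma$, with $\ln\frac1\delta$ replaced by $\mathrm{KL}(v\|v_0)+\ln\frac1\delta$.*

*Proof.* Inequalities (5) and (10) hold for every $v$. The quantities $Q$ and $\hat Q$ are $v$-averages of their single-source versions. In the proof of Lemma 2, add the source index $j$ to the triple of voters, with prior $v_0$ and posterior $v$. The rest of the proof of Theorem 5 is unchanged. ∎

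## 6 Discussions

### 6.1 Comparison with Earlier Bounds

Without its absolute values, Theorem 2 is an identity, so the useful improvement is to control its unknown term. Theorem 7(a) does this. Theorem 7(c) shows that the term really matters: under covariate shift, $\lambda_{\hat\rho}=\frac12\operatorname{dis}_{\hat\rho}$ up to second-order terms. The disregarded term is then as large as the retained divergence.

Compared with Theorem 1 averaged over $\hat\rho$, Theorem 7(a) has the same source risk, a smaller divergence and a smaller adaptability term, at the cost of $\varepsilon(\sigma)$. The gain can be in the order of magnitude, as the next example shows.

Let $X=\{1,2\}$, let $\mathcal H$ contain all four binary classifiers with a uniform prior, and let $\eta(+1|x)=\frac34$ on both domains. Take $D_S=(\frac12,\frac12)$ and $D_T=(\frac{1+t}2,\frac{1-t}2)$ for small $t>0$. Then $\chi=t$, $\frac12d_{\mathcal H\Delta\mathcal H}=t/2$, $\mu=\frac12$, and some vote equals $\eta$.

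Let $m=m'\to\infty$ with $u=\sqrt m$. By (12), $p_{\hat\rho}$ is in the limit within $O(t)$ of $\eta$. The two Gibbs risks then differ by $O(t^2)$, and both joint errors are $\frac3{16}+O(t^2)$. The bounds exceed $R_{P_T}(G_{\hat\rho})$ by the following amounts.

| Bound | Excess over the target risk |
|---|---|
| Source risk, a nonnegative divergence and $\mu$, as in Theorem 1 | at least $\frac12-O(t^2)$ |
| Supremum and residual term, Equation (4) | at least $\frac t2-O(t^2)$ |
| Theorem 3, for any $\alpha$ | at least $\frac{3t}{16}-O(t^2)$ |
| Theorem 5 | at most $t^2$ |

The third line uses $b_\alpha\ge(1+t)2^{-1/\alpha}$, which gives $b_\alpha e^{1-1/\alpha}\ge(1+t)e$ for $e\le\frac12$. The last line is Theorem 7(c).

### 6.2 Origin of the Ideas

Several ingredients are known.

- The link between maximizing a generalized entropy and minimax prediction is due to Grünwald and Dawid (2004). Liu and Ziebart (2014) use it under covariate shift, and Balsubramani and Freund (2015) study a related game for votes.
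- Pagliardini et al. (2023) train ensembles to disagree on unlabeled target data.
- Jiang et al. (2022) show that error equals disagreement for an ensemble that is calibrated on the test domain. We assume nothing about the calibration of $\hat\rho$. Guillory et al. (2021) use the analogue of $\operatorname{sdis}^B$ as a heuristic predictor of accuracy.
- Product-form remainders are the mark of doubly robust estimation (Robins et al., 1994; Reddi et al., 2015). The residual shift $\xi$ follows Cortes and Mohri (2014).
- The adapted prior is related to the localized priors of Catoni (2007). It is the proximal Gibbs distribution of Nitanda et al. (2022) for the objective $J$.
- Theorem 8(b) follows the pattern of lower bounds for convex aggregation (Tsybakov, 2003).

Our contribution is a bound that combines the average disagreement with a posterior-independent, doubly robust adaptability term, together with its optimality and its extensions.

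## 7 Conclusion and Future Work

The non-estimable term of the PAC-Bayesian domain adaptation bound can be made independent of the posterior without returning to a worst-case divergence. The resulting term vanishes if either the domains agree or the label model is correct. The posterior that achieves this fits the source while disagreeing as much as possible on the target.

Some limitations remain. Like any adaptability term, $\Lambda$ cannot be estimated in general without target labels. For linear classifiers, $\hat\rho$ is not Gaussian, and we do not claim that it can be computed in polynomial time. Theorem 5 does apply to Gaussian approximations, at the price of $\mathrm{KL}(\rho\|\pi_\rho)/u$, and the size of this price on real data remains to be measured. Finally, we have not determined whether the rate in Corollary 3 is optimal.

## Appendix A. Some Tools

**Lemma 1** (standard facts).

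- *Change of measure: for bounded $\phi$, $\mathbf E_\rho\phi\le\mathrm{KL}(\rho\|\pi)+\ln\mathbf E_\pi e^\phi$.*
- *Hoeffding's lemma: if $Z$ lies in an interval of length $a$, then $\ln\mathbf Ee^{\kappa(Z-\mathbf EZ)}\le\kappa^2a^2/8$ for all real $\kappa$.*
- *Fano's inequality: an estimator of a uniform index among $M$ succeeds with probability at most $(I+\ln2)/\ln M$, where $I$ is the mutual information between the index and the data.*

**Lemma 2.** *For $\mathbf h=(h,h',g)\in\mathcal H^3$, let $f_S(\mathbf h,x,y)$ and $f_T(\mathbf h,x)$ take values in intervals of lengths $a$ and $b$. Let $Q$ be the mean of $\mathbf E_{P_S}f_S+\mathbf E_{D_T}f_T$ under $\mathbf h\sim\rho\otimes\rho\otimes\sigma$, and let $\hat Q$ be its empirical version. For fixed $u>0$, with probability at least $1-\delta$, all $\rho$ and $\sigma$ satisfy*

$$Q\le\hat Q+\frac{2\,\mathrm{KL}(\rho\|\pi)+\mathrm{KL}(\sigma\|\pi)+\ln\frac1\delta}{2u}+\frac u4\Big(\frac{a^2}m+\frac{b^2}{m'}\Big).$$

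*Proof.* Let $Z(\mathbf h)$ be the true mean minus the empirical mean for a fixed $\mathbf h$, and let $v=a^2/m+b^2/m'$. Independence and Hoeffding's lemma give $\mathbf Ee^{2uZ(\mathbf h)}\le e^{u^2v/2}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,

$$\ln\mathop{\mathbf E}_{\mathbf h\sim\pi^3}e^{2uZ(\mathbf h)}\le\frac{u^2v}2+\ln\frac1\delta.$$

Change the measure to $\rho\otimes\rho\otimes\sigma$ and divide by $2u$. ∎

**Lemma 3** (exponential weights; Freund and Schapire, 1997). *Let $|g_t|\le b$, $\kappa>0$, $\rho_1=\pi$ and $\rho_{t+1}\propto e^{\kappa g_t}\rho_t$. For every $\sigma$,*

$$\sum_{t=1}^m\big(\mathbf E_\sigma g_t-\mathbf E_{\rho_t}g_t\big)\le\frac{\mathrm{KL}(\sigma\|\pi)}\kappa+\frac{m\kappa b^2}2.$$

*Proof.* By change of measure, telescoping and Hoeffding's lemma,

$$\kappa\sum_t\mathbf E_\sigma g_t-\mathrm{KL}(\sigma\|\pi)\le\ln\mathbf E_\pi e^{\kappa\sum_tg_t}=\sum_t\ln\mathbf E_{\rho_t}e^{\kappa g_t}\le\kappa\sum_t\mathbf E_{\rho_t}g_t+\frac{m\kappa^2b^2}2.\qquad∎$$

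## Appendix B. Proof of Theorem 6

We work in $(\mathbb R^Y)^{m'}$ with the empirical inner product $\langle\cdot,\cdot\rangle_T$, and identify a vote with its values on $T$. Let $p_h$ be the vote of the single voter $h$, so that $\|p_h\|_T=1$. For $a$ in this space, define

$$A(a)=\ln\mathop{\mathbf E}_{h\sim\pi}e^{-u\langle a,p_h\rangle_T-uR_S(h)},\qquad\rho^a(dh)=e^{-u\langle a,p_h\rangle_T-uR_S(h)-A(a)}\,\pi(dh).$$

Since $R_T(h,G_\rho)=1-\langle p_\rho,p_h\rangle_T$, we have $\pi_\rho=\rho^{p_\rho}$. The gradient of $A$ is $-u\,p_{\rho^a}$. Its Hessian is $u^2$ times the covariance of $p_h$ under $\rho^a$, so it lies between $0$ and $u^2I$.

**Existence and uniqueness.** Let $F(a)=\frac12\|a\|_T^2+\frac1uA(a)$. Then $\nabla F(a)=a-p_{\rho^a}$, and the Hessian of $F$ lies between $I$ and $(1+u)I$. So $F$ has a unique critical point $\hat a$, and $\hat\rho=\rho^{\hat a}$ satisfies $\hat\rho=\pi_{\hat\rho}$. Conversely, if $\rho=\pi_\rho$, then $p_\rho$ is a critical point of $F$, and hence $\rho=\hat\rho$.

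**The objective.** The function $J$ is convex because $-\frac12d_T(\rho)=\frac12\|p_\rho\|_T^2-\frac12$. The definition of $\rho^{\hat a}$ gives

$$\tfrac1u\mathrm{KL}(\rho\|\hat\rho)=\tfrac1u\mathrm{KL}(\rho\|\pi)+\langle\hat a,p_\rho\rangle_T+R_S(G_\rho)+\tfrac1uA(\hat a).$$

So $J(\rho)$ equals $\frac1u\mathrm{KL}(\rho\|\hat\rho)+\frac12\|p_\rho-\hat a\|_T^2$ plus a constant. Both terms vanish at $\hat\rho$.

**The iteration.** Let $a_0=0$, $\rho_t=\rho^{a_t}$ and

$$a_{t+1}=a_t-\frac{\nabla F(a_t)}{1+u}=\frac{u\,a_t+p_{\rho_t}}{1+u}.$$

Then $\nabla F(a_{t+1})=\big(I-\frac{H}{1+u}\big)\nabla F(a_t)$, where $H$ is the mean Hessian of $F$ on the segment from $a_t$ to $a_{t+1}$. Each step thus multiplies the norm of the gradient by at most $u/(1+u)$, and $\|\nabla F(a_0)\|_T\le1$. Finally,

$$\mathrm{KL}(\rho^a\|\rho^b)=A(b)-A(a)-\langle\nabla A(a),b-a\rangle_T\le\tfrac{u^2}2\|b-a\|_T^2.$$

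Taking $a=a_t$ and $b=p_{\rho_t}$ gives the stated rate. For finite $\mathcal H$, a step computes one score per voter and one vote per target point. ∎

## Appendix C. Proof of Theorem 8(b)

**Construction.** We name the labels $0$ and $1$. Let

$$\epsilon=\tfrac18\sqrt{\ln M/m'}\le\tfrac18,\qquad s=\lceil2/\epsilon\rceil,$$

so that $2\le\epsilon s\le\frac{17}8$. Let $X=\{0,1\}^{sM}$, with voters $h_i(x)=x_i$, and split the indices into $s$ blocks of size $M$. The source is concentrated on $x=0$ with label $0$. The source sample therefore carries no information, and every posterior has zero source risk and zero source disagreement.

Form a set $A$ by drawing one index uniformly from each block, independently. Under the target marginal, the coordinates are independent with $\Pr(x_i=1)=\frac14+\epsilon\mathbf 1[i\in A]$. Let $\sigma$ be uniform on $A$, and let $G_\sigma$ draw the target labels. It also generates the source label, so $\Lambda(\sigma)=0$. Moreover, $\mathrm{KL}(\sigma\|\pi)=\ln M$.

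**The gap for a fixed posterior.** Let $p=\sum_i\rho_ix_i$, $q=\frac1s\sum_{i\in A}x_i$ and $a=\rho(A)$. The quantity to bound from below is

$$\begin{aligned}\gamma=R_{P_T}(G_\rho)-d_{D_T}(\rho)&=\mathbf E\,(q-p)(1-2p)\\&=(\mathbf Eq-\mathbf Ep)(1-2\,\mathbf Ep)+2\operatorname{Var}p-2\operatorname{Cov}(p,q).\end{aligned}$$

Here $\mathbf Eq-\mathbf Ep=\epsilon(1-a)$ and $\mathbf Ep\le\frac38$. Each coordinate has variance in $[\frac3{16},\frac14]$, so $\operatorname{Var}p\ge\frac3{16}\sum_i\rho_i^2$ and $\operatorname{Cov}(p,q)\le\frac a{4s}\le\frac{\epsilon a}8$. Therefore

$$\gamma\ge\frac\epsilon4-\frac\epsilon2\,a+\frac38\sum_i\rho_i^2.$$

**Averaging over $A$.** Condition on $T$ and on the internal randomness of the algorithm, and let $w_i=\Pr(i\in A\mid T)$. The conditional mean of $a$ is $\sum_i\rho_iw_i$. Since $\frac38\rho_i^2-\frac\epsilon2\rho_iw_i\ge-\frac{\epsilon^2}6w_i^2$, we get

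$$\mathbf E\gamma\ge\frac\epsilon4-\frac{\epsilon^2}6\,\mathbf E\sum_iw_i^2.$$

Within one block, $\mathbf E\sum_iw_i^2$ is the success probability of the estimator that draws an index with probabilities $w_i$. Only the coordinates of this block carry information on its hidden index. Comparing their law with the one in which all coordinates have mean $\frac14$ gives

$$I\le m'\,\mathrm{kl}\big(\tfrac14+\epsilon\,\big\|\,\tfrac14\big)\le\tfrac{16}3m'\epsilon^2=\tfrac1{12}\ln M,$$

where $\mathrm{kl}$ is the KL divergence between Bernoulli distributions. By Fano's inequality and $M\ge16$, the success probability is at most $\frac1{12}+\frac14=\frac13$. Summing over the blocks,

$$\mathbf E\gamma\ge\frac\epsilon4-\frac{\epsilon^2s}{18}\ge\epsilon\Big(\frac14-\frac{17}{144}\Big)\ge\frac\epsilon8.$$

Some fixed $A$ attains this average. ∎

## Appendix D. Proofs of Theorem 9 and Corollary 3

*Proof of Theorem 9.* We have $|g_t|\le1+\beta$. Lemma 3 with $\kappa=u/m$ gives

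$$\frac1m\sum_{t=1}^m\big(\mathbf E_\sigma g_t-\mathbf E_{\rho_t}g_t\big)\le\frac{\mathrm{KL}(\sigma\|\pi)}u+\frac{u(1+\beta)^2}{2m}. \tag{14}$$

The posterior $\rho_t$ depends only on the examples before step $t$. Given these examples, the $t$-th summand has mean

$$R_{D_T}(B_{\rho_t},G_\sigma)-R_{D_S}(B_{\rho_t},G_\sigma)-\operatorname{sdis}^B_{\rho_t}-\beta\,\langle p_{\rho_t}-\eta_S,\,p_\sigma-p_{\rho_t}\rangle_{D_S}.$$

By (3), the difference of the first two terms is at least $R_{P_T}(B_{\rho_t})-R_{P_S}(B_{\rho_t})-\xi(\sigma)$. By (9), the inner product is at most $e_{P_S}(\sigma)-e_{P_S}(\rho_t)$. Taking expectations in (14) gives the result. ∎

*Proof of Corollary 3.* For (a), let $G_{\sigma'}$ draw the target labels. Then $\Delta_T(\sigma')=0$, and the target Bayes risk is $R_{D_T}(B_{\sigma'},G_{\sigma'})$. Hence $R_{D_T}(B_{\sigma'},G_{\sigma'})\le C+\Delta_S(\sigma')$ for every $\sigma'$, which is $V\le C$. The particular case follows from (4) and $\xi\le\Delta_S+\Delta_T$.

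For (b), Equation (3) and the definition of $V$ give, for every posterior $\rho$,

$$R_{P_S}(B_\rho)+\operatorname{sdis}^B_\rho\le\Delta_S(\rho)+R_{D_T}(B_\rho,G_\rho)\le V+2\Delta_S(\rho).$$

Since $G_\sigma$ generates the labels, $\xi(\sigma)=0$. By (2) and the Cauchy–Schwarz inequality,

$$e_{P_S}(\rho)-e_{P_S}(\sigma)=\tfrac12\|p_\rho-\eta_S\|_{D_S}^2\ge\frac2{|Y|}\Delta_S(\rho)^2.$$

As $2\Delta-\frac{2\beta}{|Y|}\Delta^2\le\frac{|Y|}{2\beta}$ for all real $\Delta$, Theorem 9 with the stated $u$ gives

$$\mathbf E\,R_{P_T}(B_{\tilde\rho})\le V+\frac{|Y|}{2\beta}+(1+\beta)\sqrt{2K/m}.$$

We conclude with $\beta=(m/K)^{1/4}\ge1$. ∎
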